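\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbbm 1}
\DeclareMathOperator{\PWC}{PWC}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title[Linear threshold networks of every depth]{Linear threshold networks of every depth: superlinear lower bounds and a strict hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the number of neurons in a network with activation $x\mapsto\one_{\{x>0\}}$ depends on its depth. For every $k\ge3$ we construct functions on $\R^n$ that have networks with $k+1$ hidden layers and $O(n)$ neurons, but need $\omega(n)$ neurons with $k$ hidden layers, even almost everywhere and with a shortcut connection. The main ingredient is a lower bound for Boolean threshold circuits with arbitrary real weights: at every constant depth, $\omega(n)$ gates are needed to encode a good error-correcting code or to multiply two $n$-bit integers. To our knowledge, no superlinear gate lower bound was known beyond depth three for an explicit map with $O(n)$ inputs and outputs. For codes the bound is tight. The best relative distance that $O(n)$ gates achieve in depth $k\ge3$ is $\Theta(1/\sqrt{\alpha_k(n)})$, where $\alpha_3=\log^*,\alpha_4,\dots$ are the inverse Ackermann functions. We also obtain functions whose smallest networks, over all depths, have $\Theta(n\,\alpha(n))$ neurons and $\Theta(\alpha(n))$ hidden layers.
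\end{abstract}
\maketitle

\section{Introduction}

Once the class of functions represented by a family of neural networks is known, the next question is what depth contributes to the size of the representation. For linear threshold activations, Khalife, Cheng and Basu~\cite{KCB} showed that two hidden layers represent every piecewise constant function. They asked how depth trades against the number of neurons. They also suggested that the benefit of depth ends early, and conjectured that three hidden layers are optimal up to a factor $C(n)$ depending on the input dimension, if sets of measure zero are ignored.

For ReLU activations much is known about such questions~\cite{ES,Tel,KM}, including an exponential depth hierarchy~\cite{Saf}. A deep ReLU network can create new breakpoints in every layer. A threshold network cannot: its first layer fixes a hyperplane arrangement, and the later layers only label the cells~\cite{KCB,KCLS}. These later layers form a Boolean threshold circuit, so one is led to lower bounds on the number of \emph{gates} of such circuits.

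Few such bounds are available. Kane and Williams~\cite{KW} proved the first superlinear ones, for depth two and for depth three with a majority gate at the top. There has been further progress at depth two; see~\cite[Section 1.3]{Tom} and~\cite{LRWW} for recent accounts. For arbitrary constant depth there are superlinear bounds on the number of \emph{wires}~\cite{IPS}, but the best gate bounds that we know of are linear~\cite{ROS}. A circuit with $O(n)$ gates can have $\Omega(n^2)$ wires, so the methods developed for wires do not apply.

In this paper we prove a superlinear gate lower bound at every constant depth. It holds for the encoding map of any error-correcting code of constant relative distance, and hence for integer multiplication. We also give a construction that matches the bound for codes at each depth. The match is close enough to separate adjacent depths: for every $k$, passing from $k$ to $k+1$ hidden layers can save an unbounded factor in the number of neurons. Thus the factor $C(n)$ cannot be bounded, whichever constant replaces three in the conjecture. The dimension grows in our examples, and we make no claim about the conjecture for a fixed $n$.

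The lower bound comes from the following observation. Suppose that two random inputs produce nearly the same activations in one layer. The difference $\Delta$ of the two activation vectors is sparse, so it has a short description. Since a neuron in the next layer is a monotone function of a linear form, $\Delta$ determines the only direction in which this neuron can change. If many neurons do change, the short description of $\Delta$ therefore helps to predict the next layer. The error of a prediction can drop substantially only a bounded number of times. So if one layer has close pairs of inputs at many different scales, the next layer has close pairs at one of them. Each layer costs one level of the Ackermann hierarchy, and our construction shows that this loss is real.

\section{Formal statement of results}

We fix the terminology and then state the theorems. Logarithms are to base two, and $n\ge2$ throughout.

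\subsection{Definitions and notations}

\subsubsection{Neural network terminology}
Let $\sigma(t)=\one_{\{t>0\}}$, applied to vectors coordinatewise. As in~\cite{KCB}, $\PWC_n$ is the class of functions $\R^n\to\R$ that are constant on the relative interior of each polyhedron of some finite polyhedral complex covering $\R^n$.

\begin{definition}[Networks~\cite{KCB}]
Let $w_0=n$, and let $T_i:\R^{w_{i-1}}\to\R^{w_i}$ be affine for $i=1,\dots,k$. Put $x^{(0)}=x$ and $x^{(i)}=\sigma(T_i(x^{(i-1)}))$. A \emph{linear threshold NN} with $k$ hidden layers outputs $\langle p,x^{(k)}\rangle+p_0$, where $p\in\R^{w_k}$ and $p_0\in\R$. A \emph{shortcut NN} outputs $\langle M^\top x+p,x^{(k)}\rangle+p_0$, where $M\in\R^{n\times w_k}$. In both cases the \emph{size} is $w_1+\dots+w_k$.
\end{definition}

We write $s_k(f)$ for the least size of a linear threshold NN with $k$ hidden layers that equals $f$ everywhere. We write $s_k^*(f)$ for the least size of a shortcut NN with at most $k$ hidden layers that equals $f$ almost everywhere. Clearly $s_k^*(f)\le s_k(f)$. Our upper bounds are for $s_k$ and our lower bounds are for $s_k^*$.

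\subsubsection{Threshold circuits and codes}

\begin{definition}
A \emph{threshold circuit of depth $k$} has inputs $x\in\{0,1\}^n$ and gates arranged in layers $1,\dots,k$, some of which may be empty. Each gate applies $\sigma$ to a real affine function of the inputs and of the gates in earlier layers. The circuit is \emph{layered} if each gate reads only the preceding layer, the inputs being layer $0$. If there are $s$ gates, the \emph{trace} is the map $v:\{0,1\}^n\to\{0,1\}^{n+s}$ listing the inputs and the values of all gates. The circuit \emph{computes} a map if each coordinate of that map is a coordinate of $v$.
\end{definition}

\begin{definition}
Let $a:\{0,1\}^n\to\{0,1\}^N$ and $b:\{0,1\}^n\to\{0,1\}^m$. We call $b$ a \emph{threshold image} of $a$ if $b=\sigma\circ T\circ a$ for some affine $T:\R^N\to\R^m$, and an \emph{affine image} of $a$ if $b=T\circ a$ for some such $T$.
\end{definition}

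A map computed in depth $k$ is a threshold image of the trace of the first $k-1$ layers. We write $|z|$ for Hamming weight and $\dist$ for Hamming distance. The \emph{relative distance} of a map $E:\{0,1\}^n\to\{0,1\}^m$ is
\[
\delta(E)=\frac1m\min_{x\ne x'}\dist(E(x),E(x')).
\]
A family of such maps is a \emph{good code} if $m=O(n)$ and $\delta(E)=\Omega(1)$. Linearity is not assumed.

\subsubsection{Inverse Ackermann functions}
We write $F^{[r]}$ for the $r$-fold iterate of $F$.

\begin{definition}
For integers $t\ge0$ and $k\ge2$, let
\[
A_2(t)=2^t,\qquad A_{k+1}(0)=1,\qquad A_{k+1}(t+1)=A_k(A_{k+1}(t)).
\]
For real $y\ge1$, let $\alpha_k(y)=\min\{t:A_k(t)\ge y\}$. Let $\alpha(n)=\min\{k\ge3:A_k(3)\ge n\}$.
\end{definition}

Thus $\alpha_2(n)=\lceil\log n\rceil$ and $\alpha_3(n)=\log^*n$, and all these functions tend to infinity. By induction, each $A_k$ is strictly increasing, begins with the values $1,2,4$, and satisfies
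\begin{equation}\label{eq:ack}
A_{k+1}(t)\ge A_k(t)\ge2^t,\qquad A_k^{[r]}(A_{k+1}(t))=A_{k+1}(t+r).
\end{equation}
For $k\ge3$ it follows that
\begin{equation}\label{eq:ack2}
y>2^{\alpha_k(y)-1},\qquad A_k(t+1)\ge2^{A_k(t)},\qquad A_{k+1}(3)=A_k(4)\ge2^{A_k(3)}.
\end{equation}

\subsection{Our contributions}

\subsubsection{Results for linear threshold NNs}
Our first result separates adjacent depths.

\begin{theorem}\label{th:hierarchy}
For every fixed $k\ge3$ there are functions $f_n\in\PWC_n$ such that, for all sufficiently large $n$,
\[
s_{k+1}(f_n)=O(kn)\qquad\text{and}\qquad s_k^*(f_n)\ge n\,\alpha_k(n).
\]
\end{theorem}

It follows that the ratio $s_k(f)/s_{k+1}(f)$ is unbounded for every $k\ge1$; see Remark~\ref{rem:small}. The next result gives one family of functions for which no constant depth comes within a constant factor of the optimum.

\begin{theorem}\label{th:optimal}
There are functions $g_n\in\PWC_n$ such that both $\min_k s_k(g_n)$ and $\min_k s_k^*(g_n)$ are $\Theta(n\,\alpha(n))$. For all sufficiently large $n$, every shortcut NN of size at most $n2^{\alpha(n)}$ that equals $g_n$ almost everywhere has at least $\alpha(n)-2$ hidden layers, each of width at least $n$.
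\end{theorem}

\subsubsection{Lower bounds for threshold circuits}
Both theorems rest on the following inequality, which is our main result. It places no restriction on the weights, the fan-in or the number of outputs, and its constants do not depend on the depth.

\begin{theorem}\label{th:lower}
Let $k\ge3$, and let $v$ be the trace of a threshold circuit of depth $k-1$ with $n$ inputs and $s$ gates. Let $E:\{0,1\}^n\to\{0,1\}^m$ have relative distance $\delta>0$.
\begin{enumerate}
\item If $E$ is a threshold image of $v$, then $\alpha_k(1+s/n)\ge\alpha_k(n)-63/\delta^2$.
\item If $E$ is an affine image of $v$, then $\alpha_k(1+s/n)\ge\alpha_k(n)-27/\delta$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:mult}
Fix $k\ge3$ and $\delta>0$. For all sufficiently large $n$, a threshold circuit of depth $k$ needs at least $n\,\alpha_k(n)$ gates to compute either of the following:
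\begin{enumerate}
\item a map on $\{0,1\}^n$ of relative distance at least $\delta$;
\item the $n$ lowest bits of the product of two $n$-bit integers.
\end{enumerate}
\end{corollary}

In comparison, addition takes $O(n)$ gates in depth two, because each carry bit is a single threshold gate.

\subsubsection{A matching construction}

\begin{theorem}\label{th:upper}
There is an absolute constant $c$ with the following property. For all integers $k\ge3$ and $0\le j<\alpha_k(n)$, there is a layered threshold circuit of depth $k$, with at most $c\,(k+A_k(j)^4)\,n$ gates, whose last layer is a map $E:\{0,1\}^n\to\{0,1\}^m$ with
\[
m\le cn\qquad\text{and}\qquad\delta(E)\ge\frac1{c\sqrt{\alpha_k(n)-j}}.
\]
\end{theorem}

By~\eqref{eq:ack2}, the number $s$ of gates here satisfies $\alpha_k(1+s/n)\le j+O(1)$. So the term $63/\delta^2$ in Theorem~\ref{th:lower} has the right order. In particular, for fixed $k\ge3$ and any large enough constant $C$, the best relative distance attainable with $Cn$ gates in depth $k$ is
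\[
\Theta\bigl(1/\sqrt{\alpha_k(n)}\bigr).
\]
If the last layer is affine instead, part 2 of Theorem~\ref{th:lower} allows only $O(1/\alpha_k(n))$. This difference yields Theorem~\ref{th:hierarchy}.

\bigskip
Section~\ref{sec:prelim} proves an inequality for a single layer of threshold gates. Section~\ref{sec:main} contains the proofs of the results on circuits, and Section~\ref{sec:real} transfers them to networks with real inputs. Section~\ref{sec:disc} compares them with earlier work and lists open questions.

\section{Preliminary results for a threshold layer}\label{sec:prelim}

Let $H$ be the binary entropy function. We use the following standard estimates, valid for $0<r\le1/2$:
\begin{equation}\label{eq:entropy}
\sum_{i\le rN}\binom Ni\le2^{H(r)N},\qquad H(r)\le2\sqrt r,\qquad H(r)\le r\log(4/r).
\end{equation}
In particular, at most $2^{(H(r)+r)N}\le2^{3N\sqrt r}$ vectors in $\{-1,0,1\}^N$ have at most $rN$ nonzero entries.

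Throughout this section $X$ is uniform on $\{0,1\}^n$, and $\|\cdot\|$ is the Euclidean norm. We measure how well a map can be predicted from $t$ bits of information.

\begin{definition}
For $b:\{0,1\}^n\to\{0,1\}^m$ and real $t\ge0$, the \emph{distortion} of $b$ is
\[
D_b(t)=\frac1m\min_Z\ \Ex\bigl\|b(X)-\Ex[b(X)\mid Z]\bigr\|^2,
\]
where $Z$ ranges over the functions of $X$ that take at most $2^t$ values.
\end{definition}

The function $D_b$ is nonincreasing and takes values in $[0,1/4]$. If $Z$ is a function of $X$, a \emph{resampling of $X$ given $Z$} is a point $X'$ drawn uniformly from $\{x:Z(x)=Z(X)\}$. Given $Z$, the points $X$ and $X'$ are independent and identically distributed.

\begin{lemma}\label{lem:basic}
Let $b:\{0,1\}^n\to\{0,1\}^m$.
\begin{enumerate}
\item If $W$ is any random variable with at most $2^t$ values, not necessarily a function of $X$, then $\Ex\|b(X)-\Ex[b(X)\mid W]\|^2\ge mD_b(t)$.
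\item If $X'$ is a resampling of $X$ given $Z$, then
\[
\Ex\dist(b(X),b(X'))=2\,\Ex\|b(X)-\Ex[b(X)\mid Z]\|^2.
\]
\item $\delta(b)\le4D_b(n-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, consider the at most $2^t$ values of $\Ex[b(X)\mid W]$. Let $Z$ be the one nearest to $b(X)$, with ties broken by a fixed rule. Then $Z$ is a function of $X$, and
\[
\Ex\|b(X)-\Ex[b(X)\mid W]\|^2\ge\Ex\|b(X)-Z\|^2\ge\Ex\|b(X)-\Ex[b(X)\mid Z]\|^2.
\]
Part 2 holds because two independent bits of mean $p$ differ with probability $2p(1-p)$.

For part 3, resample given a $Z$ that attains $D_b(n-1)$. The probability that $X'=X$ is the number of values of $Z$ divided by $2^n$, which is at most $1/2$. Part 2 now gives $2mD_b(n-1)\ge\delta(b)m/2$.
\end{proof}

The first layer of a circuit is handled by the noise stability theorem of Peres~\cite{Per}. We include his argument in the form that we need.

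\begin{lemma}\label{lem:peres}
Let $b:\{0,1\}^n\to\{0,1\}^m$ be a threshold image of the identity map, and let $1\le q\le n$ be an integer. Then $D_b(n-\lfloor n/q\rfloor)\le1/(2\sqrt q)$.
\end{lemma}

\begin{proof}
Choose $q$ disjoint blocks of $\lfloor n/q\rfloor$ coordinates. Let $X^j$ be a resampling of $X$ given the coordinates outside block $j$. Draw $U_0,U_1\in\{0,1\}^n$ and $\xi\in\{0,1\}^q$ independently and uniformly. Let $U(\xi)$ agree with $U_{\xi_j}$ on block $j$ for each $j$, and with $U_0$ outside the blocks. Then $(U(\xi),U(\xi\oplus e_j))$ has the same law as $(X,X^j)$.

Fix $U_0,U_1$ and a coordinate $i$. The function $g(\xi)=b_i(U(\xi))$ is a threshold function of $\xi$, so it is increasing or decreasing in each variable. By the Cauchy--Schwarz and Bessel inequalities,
\[
\sum_{j=1}^q\Pb[g(\xi)\ne g(\xi\oplus e_j)]=2\sum_{j=1}^q\bigl|\Ex[g(\xi)(-1)^{\xi_j}]\bigr|\le2\sqrt{q\operatorname{Var}g}\le\sqrt q.
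\]
Average over $U_0,U_1$ and sum over $i$. Some $j$ then has $\Ex\dist(b(X),b(X^j))\le m/\sqrt q$, and part 2 of Lemma~\ref{lem:basic} finishes the proof.
\end{proof}

This argument needs independent coordinates, which the later layers do not receive. The next proposition makes no assumption on the distribution of $a(X)$. It is the central step of the paper.

\begin{proposition}\label{prop:key}
Let $b:\{0,1\}^n\to\{0,1\}^m$ be a threshold image of $a:\{0,1\}^n\to\{0,1\}^N$. Let $u,t\ge0$ and $0<r\le1/2$, and put $\eta=D_b(t)-D_b(t+3N\sqrt r)$. Then
\[
D_b(u+t)\le\frac{D_a(u)}r+\sqrt\eta.
\]
If $b$ is an affine image of $a$, then $\sqrt\eta$ may be replaced by $2\eta$.
\end{proposition}

\begin{proof}
Let $Y$ attain $D_a(u)$, and let $Z$ attain $D_b(t)$. Let $X'$ be a resampling of $X$ given $(Y,Z)$, and write $B=b(X)$ and $B'=b(X')$. The pair $(Y,Z)$ has at most $2^{u+t}$ values, and it predicts $a(X)$ at least as well as $Y$ does. So part 2 of Lemma~\ref{lem:basic} gives
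\begin{equation}\label{eq:resample}
2mD_b(u+t)\le\Ex\dist(B,B'),\qquad\Ex\dist(a(X),a(X'))\le2ND_a(u).
\end{equation}
Let $\mathcal F$ be the event $\dist(a(X),a(X'))>rN$. By Markov's inequality, $\Pb[\mathcal F]\le2D_a(u)/r$. Define
\[
\Delta=\begin{cases}0&\text{on }\mathcal F,\\ a(X')-a(X)&\text{otherwise.}\end{cases}
\]
By~\eqref{eq:entropy}, $\Delta$ takes at most $2^{3N\sqrt r}$ values. Put
\[
P_0=\Ex[B\mid Z]=\Ex[B'\mid Z],\qquad P=\Ex[B\mid Z,\Delta],\qquad P'=\Ex[B'\mid Z,\Delta].
\]
Conditional expectations are orthogonal projections. With part 1 of Lemma~\ref{lem:basic}, this gives
\[
\Ex\|P-P_0\|^2=\Ex\|B-P_0\|^2-\Ex\|B-P\|^2\le m\eta.
\]
Exchanging $X$ and $X'$ shows that $(B',Z,-\Delta)$ has the same law as $(B,Z,\Delta)$. Hence also $\Ex\|P'-P_0\|^2\le m\eta$, and
\begin{equation}\label{eq:close}
\Ex\|P'-P\|^2\le4m\eta.
\end{equation}

Now write $b_i=\sigma(\langle w_i,a\rangle+\theta_i)$. Condition on a value of $Z$ and a nonzero value $z$ of $\Delta$. On this event $a(X')=a(X)+z$. If $\langle w_i,z\rangle\ge0$ then $B_i'\ge B_i$ on the whole event, and otherwise $B_i'\le B_i$ on the whole event. In either case there is no cancellation in the conditional expectation of $B_i'-B_i$. Therefore
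\[
\Ex\bigl[\,|B_i'-B_i|\bigm|Z,\Delta\bigr]=|P_i'-P_i|\qquad\text{whenever }\Delta\ne0.
\]
If $\Delta=0$ and $\mathcal F$ does not occur, then $B=B'$. Using Cauchy--Schwarz and~\eqref{eq:close}, we obtain
\[
\Ex\dist(B,B')\le m\,\Pb[\mathcal F]+\Ex\|P'-P\|_1\le\frac{2mD_a(u)}r+2m\sqrt\eta.
\]
Together with~\eqref{eq:resample}, this proves the first claim.

Suppose that $b$ is an affine image of $a$. On the event $\Delta\ne0$, the difference $B'-B$ is then a function of $\Delta$, so it equals $P'-P$. On this event $\dist(B,B')=\|P'-P\|^2$. By~\eqref{eq:close}, the term $2m\sqrt\eta$ may be replaced by $4m\eta$.
\end{proof}

\section{Main proofs (threshold circuits)}\label{sec:main}

\noindent\textbf{Proof of Theorem~\ref{th:lower}}
\medskip

Put $N=n+s$ and $K_*=\max\{20,\lceil N/n\rceil\}$. We follow through the circuit the property that a layer can be predicted well from noticeably fewer than $n$ bits.

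\begin{definition}
Let $F:\N\to\N$ be nondecreasing with $F(K)\ge K$. A map $a:\{0,1\}^n\to\{0,1\}^N$ \emph{has modulus $F$} if
\[
D_a\Bigl(n-\frac N{F(K)}\Bigr)\le\frac1K\qquad\text{for all integers }K\ge K_*\text{ with }F(K)\le N.
\]
\end{definition}

The argument of $D_a$ is nonnegative because $F(K)\ge N/n$. The property is preserved if $F$ is replaced by another such function that is at least as large for $K\ge K_*$.

\begin{lemma}\label{lem:iterate}
Suppose that $a$ has modulus $F$, and put $G(K)=2F(36K^3)$. Let $b$ be a threshold image of $a$. If $K\ge K_*$ and $L\ge1$ are integers with $G^{[L]}(K)\le N$, then
\[
D_b\Bigl(n-\frac N{G^{[L]}(K)}\Bigr)\le\frac1K+\frac1{2\sqrt L}.
\]
If $b$ is an affine image of $a$, the last term may be replaced by $1/(2L)$.
\end{lemma}

\begin{proof}
For $0\le j\le L$, put $K_j=G^{[j]}(K)$ and $t_j=N/K_j$. Then $t_{j+1}\le t_j/2$. The $L$ numbers $D_b(t_{j+1})-D_b(t_j)$ have sum at most $1/4$. Choose $j<L$ for which this number is at most $1/(4L)$. We apply Proposition~\ref{prop:key} with
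\[
r=\frac1{36K_j^2},\qquad t=t_{j+1},\qquad u=n-2t_{j+1}=n-\frac N{F(36K_j^3)}.
\]
Since $F(36K_j^3)\le K_L\le N$, the modulus gives $D_a(u)\le1/(36K_j^3)$. Thus $D_a(u)/r\le1/K$. Moreover $t+3N\sqrt r=t_{j+1}+t_j/2\le t_j$, so $\eta\le1/(4L)$. Finally $u+t=n-t_{j+1}\le n-t_L$, and $D_b$ is nonincreasing. Both claims follow.
\end{proof}

For $1\le i\le k-1$, let $v_i$ be obtained from the trace $v$ by replacing the gates in layers above $i$ by $0$. A copy of a bit and the constant $0$ are threshold functions. Hence $v_1$ is a threshold image of the identity, $v_{i+1}$ is a threshold image of $v_i$, and $v_{k-1}=v$.

Put $G_i(K)=2A_i^{[3]}(36K^3)$ for $i\ge2$. We have $36K^3\le2^K$ for $K\ge20$, and $2y\le2^y$ for integers $y$. So~\eqref{eq:ack} gives
\begin{equation}\label{eq:G}
G_i^{[L]}(K)\le A_i^{[5L]}(K)\qquad\text{for }K\ge20\text{ and }L\ge1.
\end{equation}

\begin{lemma}\label{lem:modulus}
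For $2\le i\le k-1$, the map $v_i$ has modulus $A_i^{[3]}$.
\end{lemma}

\begin{proof}
We first show that $v_1$ has modulus $K^4$. Let $K\ge K_*$ and $K^4\le N$. Then $q=K^2\le N/K^2\le n$, and
\[
\lfloor n/q\rfloor\ge\frac n{2K^2}\ge\frac N{2K^3}\ge\frac N{K^4}.
\]
Lemma~\ref{lem:peres} gives $D_{v_1}(n-N/K^4)\le1/(2K)$, as required.

Now use Lemma~\ref{lem:iterate} with $2K$ in place of $K$ and with $L=K^2$. It shows that if $v_i$ has modulus $F$, then $v_{i+1}$ has modulus $K\mapsto G^{[K^2]}(2K)$.

For $F(K)=K^4$ and $K\ge20$ we have $G(K)=2\cdot36^4K^{12}\le K^{18}$. Therefore
\[
G^{[K^2]}(2K)\le(2K)^{18^{K^2}}\le2^{2^{6K^2}}\le A_2^{[3]}(K),
\]
which proves the case $i=2$. For the step from $i$ to $i+1$, we use~\eqref{eq:G}, then~\eqref{eq:ack}, and then $K+5K^2\le2^K$:
\[
G_i^{[K^2]}(2K)\le A_i^{[5K^2]}(A_{i+1}(K))=A_{i+1}(K+5K^2)\le A_{i+1}^{[3]}(K).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
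Let $\beta=\alpha_k(N/n)=\alpha_k(1+s/n)$. Suppose that an integer $L\ge1$ satisfies
\begin{equation}\label{eq:room}
\beta+6L+3<\alpha_k(n).
\end{equation}
Put $K=A_k(\beta+L+3)$. Then $K\ge N/n$, $K\ge A_3(4)>20$ and $K\ge2^{L+3}\ge4L$. By~\eqref{eq:G}, \eqref{eq:ack} and~\eqref{eq:room},
\[
G_{k-1}^{[L]}(K)\le A_{k-1}^{[5L]}(K)=A_k(\beta+6L+3)<n\le N.
\]
By Lemma~\ref{lem:modulus}, we can apply Lemma~\ref{lem:iterate} to $a=v$ and $b=E$. Together with part 3 of Lemma~\ref{lem:basic}, this gives
\[
\delta\le4D_E(n-1)\le4D_E\Bigl(n-\frac N{G_{k-1}^{[L]}(K)}\Bigr)\le\frac4K+\frac2{\sqrt L}\le\frac3{\sqrt L}.
\]
Hence~\eqref{eq:room} fails for $L=\lfloor9/\delta^2\rfloor+1$. As $\delta\le1$, we conclude that
\[
\beta\ge\alpha_k(n)-54/\delta^2-9\ge\alpha_k(n)-63/\delta^2.
\]
In the affine case the same argument gives $\delta\le4/K+2/L\le3/L$. So~\eqref{eq:room} fails for $L=\lfloor3/\delta\rfloor+1$, and $\beta\ge\alpha_k(n)-27/\delta$.
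\end{proof}

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:mult}}

\begin{proof}[Proof of Corollary~\ref{cor:mult}]
Let $s$ be the number of gates in the first $k-1$ layers. In case 1, Theorem~\ref{th:lower} and~\eqref{eq:ack2} give $1+s/n>2^{\alpha_k(n)-63/\delta^2-1}$. This exceeds $1+\alpha_k(n)$ for large $n$.

For case 2 we show that multiplication by a suitable constant is a good code. The counting is of the kind used for multiplicative hashing~\cite{DHKP}. Let $p=\lfloor n/4\rfloor$. For $0\le y<2^n$, let $E_y$ map the $p$-bit integer $x$ to the $n$ bits of $xy\bmod2^n$. If $\delta(E_y)\le1/16$, then
\[
zy\equiv\sum_{i=0}^{n-1}\varepsilon_i2^i\pmod{2^n}
\]
for some $0<z<2^p$ and some $\varepsilon\in\{-1,0,1\}^n$ with at most $n/16$ nonzero entries. There are fewer than $2^{n/2}$ such $\varepsilon$, since $H(1/16)+1/16<1/2$. For given $z$ and $\varepsilon$, the congruence has at most $\gcd(z,2^n)<2^p$ solutions $y$. So fewer than $2^{2p+n/2}\le2^n$ values of $y$ are excluded, and some $y$ has $\delta(E_y)>1/16$.

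Fix one factor to this $y$, and fix the top $n-p$ bits of the other factor to zero. Theorem~\ref{th:lower} gives $\alpha_k(1+s/p)\ge\alpha_k(p)-O(1)$. For large $n$ we have $2^p\ge n$, so $\alpha_k(p)\ge\alpha_k(n)-1$ by~\eqref{eq:ack2}. Thus $1+s/p\ge2^{\alpha_k(n)-O(1)}$, and $s\ge n\,\alpha_k(n)$ for large $n$.
\end{proof}

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:upper}}
\medskip

We divide the possible weights of a difference $x\oplus x'$ into ranges, detect each range by linear forms over $\F_2$, and merge the detectors recursively. This scheme is due to G\'al, Hansen, Kouck\'y, Pudl\'ak and Viola~\cite{GHKPV}, and Lemma~\ref{lem:detect} is a variant of lemmas in~\cite{GHKPV,DL}. What we add is an implementation that gains a full Ackermann level in each layer, and a last layer that combines $L$ ranges at a loss of only $\sqrt L$. All implied constants below are absolute.

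\begin{definition}
A \emph{detector} for $W\subseteq\F_2^n$ is a nonempty list of linear forms $\F_2^n\to\F_2$ such that, at each $z\in W$, at least a quarter of the forms equal $1$. For integers $J,K\ge1$, put
\[
W(J,K)=\{z\in\F_2^n:n/K^{10}<|z|\le n/J^{10}\},\qquad\ell(J)=\lceil64n/J^5\rceil.
\]
\end{definition}

If $J^{10}>n$ then $W(J,K)$ is empty. If $J^{10}\le n$ then $\ell(J)\le65n/J^5$.

\begin{lemma}\label{lem:detect}
Let $W\subseteq\F_2^n$.
\begin{enumerate}
\item Suppose that $|W|\le2^h$ with $h>0$, and that a random linear form $\lambda$ has $\Pb[\lambda(z)=1]\ge3/8$ for all $z\in W$. Then, for each integer $\ell\ge32h$, the set $W$ has a detector of length $\ell$ whose forms are possible values of $\lambda$.
\item Suppose that $W=W(J,K)$ is covered by $q\ge1$ sets, each with a given detector. Then $W$ has a detector of length $\ell(J)$ in which every form is a sum of at most $5q$ forms from the given detectors.
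\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, draw $\ell$ independent copies of $\lambda$. By Hoeffding's inequality they fail at a given $z\in W$ with probability at most $e^{-\ell/32}$, and $2^he^{-\ell/32}<1$.

For part 2, draw five forms independently and uniformly from each detector. Keep each with probability $1/2$, and let $\lambda$ be the sum of those kept. For $z\in W$ we have $\Pb[\lambda(z)=1]\ge\frac12(1-(3/4)^5)\ge3/8$. Also $|W|\le2^{2n/J^5}$, trivially for $J=1$ and by~\eqref{eq:entropy} for $J\ge2$. Now apply part 1.
\end{proof}

We say that a layer \emph{carries} a linear form $\lambda$ \emph{with range $p$} if some real affine function of its gates takes values in $\{0,1,\dots,p\}$ and is congruent to $\lambda(x)$ modulo $2$ for every input $x$. It carries a detector if it carries each of its forms. When forms are added, their ranges add. For an integer $0\le S\le p$ we have the classical identity (see~\cite{Mur})
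\begin{equation}\label{eq:parity}
S\bmod2=\sum_{t=1}^p(-1)^{t-1}\one_{\{S\ge t\}}.
\end{equation}
So if a layer carries $\lambda$ with range $p$, then $p$ gates in the next layer suffice to carry $\lambda$ with range $1$.

For integers $0\le d\le\log n$, let $V_d=\{z:n/2^{d+1}<|z|\le n/2^d\}$. These sets cover all nonzero vectors. The first layer reduces long sums to short remainders, a device also used in~\cite{SRK}.

\begin{lemma}\label{lem:first}
There is a first layer with $O(n)$ gates that carries, for each $d$, a detector for $V_d$ with range $2(d+1)^3$.
\end{lemma}

\begin{proof}
Draw $2^{d+2}$ coordinates independently and uniformly, keep each with probability $1/2$, and let $\lambda$ be the sum of those kept. For $z\in V_d$ we have $\Pb[\lambda(z)=1]\ge\frac12(1-e^{-2})\ge3/8$. Also $|V_d|\le2^{(d+2)n/2^d}$, trivially for $d=0$ and by~\eqref{eq:entropy} otherwise. Lemma~\ref{lem:detect} gives a detector for $V_d$ with at most $33(d+2)n/2^d$ forms. Each form is the parity of an integer sum $S$ of at most $2^{d+2}$ input bits, counted with multiplicity.

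Put $p=2(d+1)^3$. Place one copy of each input in the first layer. For each sum $S$, add the gates $\one_{\{S\ge pt\}}$ for the integers $1\le t\le2^{d+2}/p$. Then
\[
S\bmod p=S-p\sum_t\one_{\{S\ge pt\}}
\]
is an affine function of the layer. It has the same parity as $S$, because $p$ is even. The number of gates is at most $n+\sum_{d\ge0}66(d+2)n/(d+1)^3=O(n)$.
\end{proof}

For $i\ge2$ and $t\ge0$, let $W_{i,t}=W(A_{i+1}(t),A_{i+1}(t+1))$. Call layer $i\ge2$ \emph{standard} if it carries, with range $1$, a detector for $W_{i,t}$ for every $t$ with $A_{i+1}(t)^{10}\le n$. Call layer $1$ standard if it is the layer of Lemma~\ref{lem:first}.

\begin{lemma}\label{lem:step}
Let $i\ge2$, and suppose that layer $i-1$ is standard. Let $1\le J\le K$ be integers with $J^{10}\le n$. Then $O(K^4n/J^5)$ gates in layer $i$ suffice to carry, with range $1$, a detector of length $\ell(J)$ for $W(J,A_i(K))$. Moreover, $O(n)$ gates suffice to make layer $i$ standard.
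\end{lemma}

\begin{proof}
If $i=2$, the set $W(J,2^K)$ is covered by the sets $V_d$ with $d<10K$. Merge their detectors by part 2 of Lemma~\ref{lem:detect}. Layer $1$ carries each resulting form with range $50K\cdot2(10K)^3=O(K^4)$.

If $i\ge3$, the set $W(J,A_i(K))$ is covered by the sets $W_{i-1,t}$ with $t<K$ and $A_i(t)^{10}\le n$. After merging, layer $i-1$ carries each resulting form with range $5K$.

In both cases~\eqref{eq:parity} uses $O(K^4)$ gates for each of the $\ell(J)$ forms. This proves the first claim. For the second, take $J=K=A_{i+1}(t)$, so that $W(J,A_i(K))=W_{i,t}$. The cost is $O(n/K)=O(n/2^t)$, and we sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Make layers $1,\dots,k-2$ standard, using $O(kn)$ gates. In layer $k-1$, use Lemma~\ref{lem:step} to carry detectors with range $1$ for the sets
\[
U_0=W(1,A_k(j+1)),\qquad U_r=W_{k-1,\,j+r}\quad(r\ge1,\ A_k(j+r)^{10}\le n).
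\]
For $U_0$ we take $J=1$ and $K=A_k(j)$. The other sets together cost $O(n)$, so the layer has $O(A_k(j)^4n)$ gates. The sets $U_r$ cover all nonzero vectors. Every index $r$ that occurs is less than $L:=\alpha_k(n)-j$, and the detector for $U_r$ has length $\ell_r\le65n/2^r$.

Let $y^r(x)\in\{0,1\}^{\ell_r}$ list the values of this detector at $x$. Each of its bits is an affine function of layer $k-1$. By linearity over $\F_2$, for any $x\ne x'$ there is an $r$ with
\begin{equation}\label{eq:quarter}
\dist(y^r(x),y^r(x'))\ge\ell_r/4.
\end{equation}
Put $R=\lceil\sqrt L\rceil$. The last layer has two parts.

\emph{Indices $r<R$.} For each such index, output $\lceil n/(R\ell_r)\rceil$ copies of $y^r(x)$. This takes at most $n+\sum_r\ell_r=O(n)$ gates. If~\eqref{eq:quarter} holds for some $r<R$, then at least $n/(4R)$ of these gates distinguish $x$ from $x'$.

\emph{Indices $r\ge R$.} Suppose that there are such indices. The vector $y=(y^r)_{r\ge R}$ has at most $130n/2^R\le130n/R$ bits. Choose positions $i_r\in\{1,\dots,\ell_r\}$ and signs $\varepsilon_r\in\{-1,1\}$ independently and uniformly, and form the gate
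\[
\sigma\Bigl(\sum_{r\ge R}\varepsilon_r\,(2y^r_{i_r}-1)\Bigr).
\]
Fix two values $y,y'$ that differ in at least a quarter of the positions of some block. With probability at least $1/4$, they differ at one or more of the sampled positions. Condition on such a choice of positions. The two sums are then $S+T$ and $S-T$, where $S$ is a sum of fewer than $L$ independent signs and $T$ is an independent sum of at least one such sign.

We have $\Pb[T\ne0]\ge1/2$. The usual estimate for the central binomial coefficient gives $\Pb[S\in\{0,1\}]\ge1/(2\sqrt L)\ge1/(2R)$. When both events occur, $S-|T|\le0<S+|T|$. Hence the gate distinguishes $y$ from $y'$ with probability at least $1/(16R)$.

Draw $m_1=128\cdot260\,n$ such gates independently. By the Chernoff bound, the probability that fewer than $m_1/(32R)$ of them distinguish $y$ from $y'$ is at most $e^{-m_1/(128R)}=e^{-260n/R}$. There are at most $2^{260n/R}$ pairs $(y,y')$, so one choice of gates succeeds for all of them. We use these gates. If~\eqref{eq:quarter} holds for some $r\ge R$, then at least $m_1/(32R)\ge n/(4R)$ of them distinguish $x$ from $x'$.

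The last layer thus has $O(n)$ gates and minimum distance at least $n/(4R)\ge n/(8\sqrt L)$.
\end{proof}

\section{Linear threshold NNs with real inputs}\label{sec:real}

\subsection{From Boolean maps to piecewise constant functions}
Fix real numbers $\gamma_1,\gamma_2,\dots$ that are linearly independent over $\Q$, for example the square roots of the primes. For $E:\{0,1\}^n\to\{0,1\}^m$, define $f_E\in\PWC_n$ by
\[
f_E(x)=\sum_{i=1}^m\gamma_i\,E_i(\sigma(x)).
\]
If $E$ is the last layer of a layered circuit of depth $k$ with $s$ gates, then computing $\sigma(x)$ in a first hidden layer shows that
\begin{equation}\label{eq:up}
s_{k+1}(f_E)\le n+s.
\end{equation}
The next lemma shows that a network for $f_E$ cannot make better use of its first hidden layer, and gains nothing from the shortcut.

\begin{lemma}\label{lem:real}
Suppose that a shortcut NN with $k$ hidden layers and size $s$ equals $f_E$ almost everywhere. Then $E$ is an affine image of the trace of a threshold circuit of depth $k-1$ with at most $s$ gates. If $E$ is injective, then every hidden layer of the network has at least $n$ neurons.
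\end{lemma}

\begin{proof}
For $\xi\in\{0,1\}^n$, let $x(\xi)$ have coordinates $(2\xi_i-1)\epsilon^i$, where $\epsilon>0$. Consider a neuron in the first hidden layer whose affine function $\theta+\sum_iw_ix_i$ is not identically zero. If $\epsilon$ is small enough, its value at every $x(\xi)$ is nonzero and has the sign of the first nonzero term among $\theta,w_1x_1,\dots,w_nx_n$. Fix an $\epsilon$ that works for all these neurons.

On the points $x(\xi)$, each neuron of the first hidden layer now equals $0$, $1$, some $\xi_i$ or some $1-\xi_i$. This layer is therefore an affine function of $\xi$. The remaining hidden layers form a threshold circuit of depth $k-1$ with input $\xi$. Let $v$ be its trace.

All hidden neurons are constant on a small ball around $x(\xi)$, and so is $f_E$. On this ball the output $\langle M^\top x+p,x^{(k)}\rangle+p_0$ is affine in $x$ and equals a constant almost everywhere. Its linear part must vanish, so $f_E(x(\xi))=\langle p,x^{(k)}\rangle+p_0$. Consequently there are real numbers $c_0,c_1,\dots$ with
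\[
\sum_{i=1}^m\gamma_iE_i(\xi)=c_0+\sum_{l\ge1}c_l\,v_l(\xi)\qquad\text{for all }\xi\in\{0,1\}^n.
\]
On the rational span of $\gamma_1,\dots,\gamma_m$ and the $c_l$, choose a $\Q$-linear functional $\varphi_i$ with $\varphi_i(\gamma_i)=1$ and $\varphi_i(\gamma_{i'})=0$ for $i'\ne i$. The numbers $E_i(\xi)$ and $v_l(\xi)$ are integers, so applying $\varphi_i$ gives
\[
E_i(\xi)=\varphi_i(c_0)+\sum_{l\ge1}\varphi_i(c_l)\,v_l(\xi).
\]
Thus $E$ is an affine image of $v$.

If $E$ is injective, the $2^n$ numbers $f_E(x(\xi))$ are distinct. Hence $x^{(k)}$ takes $2^n$ distinct values on the points $x(\xi)$. Each hidden layer determines $x^{(k)}$, so each has at least $n$ neurons.
\end{proof}

\subsection{The depth hierarchy}

\begin{proof}[Proof of Theorem~\ref{th:hierarchy}]
Let $E$ be given by Theorem~\ref{th:upper} with depth $k$ and $j=0$, and put $f_n=f_E$. The upper bound follows from~\eqref{eq:up}. Let $s=s_k^*(f_n)$. By Lemma~\ref{lem:real} and part 2 of Theorem~\ref{th:lower},
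\[
\alpha_k(1+s/n)\ge\alpha_k(n)-27c\sqrt{\alpha_k(n)}.
\]
For large $n$ the right side is at least $\alpha_k(n)/2+1$. Then~\eqref{eq:ack2} gives $1+s/n>2^{\alpha_k(n)/2}$, which is at least $1+\alpha_k(n)$ for large $n$.
\end{proof}

\begin{remark}\label{rem:small}
The ratio $s_k/s_{k+1}$ is also unbounded for $k=1$ and $k=2$. For $k=1$, some functions have no representation at all~\cite{KCB}. For $k=2$, suppose that $s_2(g)\le Cs_3(g)$ for all $g$, where $C\ge1$. Given a network for $f$ with four hidden layers, apply this to $g=\sum_i\gamma_ix^{(3)}_i$. The functionals $\varphi_i$ show that $x^{(3)}$ is an affine function of the last hidden layer of the new network for $g$. Attaching the old fourth layer gives $s_3(f)\le Cs_4(f)$, contrary to Theorem~\ref{th:hierarchy}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:optimal}]
Put $a=\alpha(n)$. Let $E$ be given by Theorem~\ref{th:upper} with depth $a$ and $j=0$, and put $g_n=f_E$. Since $\alpha_a(n)\le3$, we have $\delta(E)\ge1/(c\sqrt3)$. By~\eqref{eq:up}, $s_{a+1}(g_n)=O(an)$.

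Let $n$ be large, so that $a\ge6$, and suppose that $s^*_{a-3}(g_n)\le n2^a$. Lemma~\ref{lem:real} and Theorem~\ref{th:lower} give
\[
\alpha_{a-3}(n)\le\alpha_{a-3}(1+2^a)+27c\sqrt3\le a+1+27c\sqrt3.
\]
By~\eqref{eq:ack2}, the right side is at most $A_{a-2}(3)$ when $a$ is large. Then
\[
n\le A_{a-3}(A_{a-2}(3))=A_{a-2}(4)=A_{a-1}(3),
\]
which contradicts the definition of $a$. So a shortcut NN that equals $g_n$ almost everywhere has either more than $n2^a$ neurons or at least $a-2$ hidden layers. By Lemma~\ref{lem:real}, each hidden layer has width at least $n$. In both cases the size is at least $(a-2)n$.
\end{proof}

\section{Discussions and open questions}\label{sec:disc}

\subsection{Gates and wires}
Inverse Ackermann bounds are well known for the number of wires. G\'al et al.~\cite{GHKPV} determined the number of wires needed to encode a good code with arbitrary gates at each constant depth, and Drucker and Li~\cite{DL} determined, up to an additive constant, the depth at which $O(n)$ wires suffice. Their lower bounds use connectivity properties of the underlying graph, as in the work on superconcentrators~\cite{DDPW,Pud}. Such arguments cannot give a superlinear bound on gates, because one layer of $O(n)$ parity gates encodes a good code. The tradeoffs also differ. One Ackermann level takes two layers when wires are counted, and one layer when threshold gates are counted.

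Our proof uses the activation function instead. Bounding the influence of a variable on a threshold function by a correlation is classical~\cite{GL,Per}. Proposition~\ref{prop:key} carries this idea to inputs with arbitrary dependencies. The choice of a scale in Lemma~\ref{lem:iterate} is an energy increment argument, as in proofs of regularity lemmas~\cite{Tao}.

The lower bound also covers quantized networks with Boolean inputs. On a finite domain, a neuron whose activation is monotone and takes $q$ values is an affine function of $q-1$ threshold gates in the same layer. So at constant depth, multiplication needs $\omega(n)$ ReLU or sigmoid neurons if their outputs are rounded monotonically to a constant number of levels, whatever the precision of the weights.

\subsection{The size of the gaps}
The gaps in Theorem~\ref{th:hierarchy} grow very slowly. Theorem~\ref{th:upper} shows that this is unavoidable for an argument that uses only the minimum distance. At small depth much larger gaps are available. Assuming a theorem from another recent preprint, Tomar~\cite[Theorem D]{Tom} shows that $\bigvee_i(x_i\wedge y_i)$ is not a linear combination of subexponentially many threshold functions. By Lemma~\ref{lem:real}, this gives an exponential gap between two and three hidden layers under the same assumption.

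Our circuit bounds concern maps with many output bits. The networks of Section~\ref{sec:real} have a single output, but it is an exact real number. The ReLU depth lower bounds of Krishnan and Mossel~\cite{KM} also depend on an exact real output. Corollary~\ref{cor:mult} does not, since its inputs and outputs are Boolean.

\subsection{Open questions}
Does an explicit function with one output bit need $\omega(n)$ threshold gates at every constant depth? Distortion alone cannot decide this, because a single bit has distortion zero at $t=1$.

Is there a polynomial gap between $k$ and $k+1$ hidden layers for every $k$? A related question is whether multiplication needs $n^{1+\epsilon_k}$ gates in depth $k$, for some $\epsilon_k>0$.

Does the hierarchy persist at all depths when the input dimension is fixed? An arrangement of $s$ hyperplanes then has only polynomially many cells, whereas our argument needs the logarithm of the number of cells to be nearly linear in $s$.

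Finally, we do not know whether Corollary~\ref{cor:mult} holds for ReLU networks without rounding. There the difference of two nearby activation vectors need not have a short description.

\end{document}
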